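\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tV}{\tilde{\mathbf{V}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newenvironment{stmt}[2]
  {\par\medskip\noindent\textbf{#1}\ \ \emph{#2:} }{\par\medskip}

\title{A Short Proof of the Corrected Characterization of\\
Conditionally-additive-noise Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional equation for $Y$ has the conditional-variance
conditionally-additive-noise (cv-CAN) form if the variance of $Y$, given a
parent $X$ and a set $\bS$, does not vary with $X$. The main theorem of
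Chicharro, Panzeri and Shpitser lists conditions stated to be necessary and
sufficient for this form. Read literally, the theorem cannot be proved: each
implication fails in a faithful system of three variables. We prove a corrected
version with the same list of conditions. When $\bS$ contains no descendant of
$Y$, the conditions are sufficient. Under a nondegeneracy assumption they are
also necessary, except for a thin set of equations in which an arbitrarily small
perturbation destroys the cv-CAN form. The proof consists of one variance
identity, polarization, and three test functions. It also yields a corrected
version of the companion theorem on regression residuals.
\end{abstract}

\section{Introduction}

Conditional independencies usually leave part of a causal structure undetermined
\citep{Spirtes00,Pearl09}. Additive-noise (AN) models can orient further edges,
because a regression in the causal direction leaves a residual independent of
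the predictors \citep{Hoyer09,Peters14}. \citet{CPS19} carried this idea to
systems with hidden variables and to equations whose noise becomes additive only
once other variables are held fixed. Their Theorem 1 characterizes these
conditionally-additive-noise (CAN) equations for conditional variance (cv)
independence. Their Theorem 2 does so for the independence of nonlinear
regression residuals (nrr).

Our aim is a simple proof of the first theorem. We do not prove its literal
statement, which is false in both directions. Sufficiency fails when a descendant
of $Y$ is conditioned on. Necessity fails when two effects of $X$ on the variance
cancel, something that ordinary faithfulness does not prevent. We therefore
exclude descendants, and we prove necessity for generic equations, under an
explicit nondegeneracy assumption. Examples show that none of these changes can
be omitted. The general equation, the hidden variables and all the listed
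conditions are retained.

The simplification comes from treating together all the equations in which the
parents play the same roles. These form a vector space, on which the conditional
variance is a quadratic form. A cv-independence thus holds either on the whole
space or only on a thin part of it. In the first case we may choose the equation
as we like, and the conditions can be read off from equations with a single term.

Section \ref{s2} recalls the original statement and related work. Section
\ref{s3} proves two elementary facts about conditional variances. Section
\ref{s4} states the characterizations, whose proofs are in the Appendix. Section
\ref{s5} contains the counterexamples.

\section{Previous work on conditionally-additive-noise models}
\label{s2}

We first fix notation. Real random variables are generated along a finite
directed acyclic graph, each as a measurable function of its parents and of its
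own noise, the noises being jointly independent. Then d-separation implies
conditional independence \citep[Theorem 1.4.1]{Pearl09}, and the distribution is
\emph{faithful} if the converse holds. Two variables are \emph{adjacent} if they
are joined by an edge or have a hidden common parent. Throughout, $X$ is an
observable parent of $Y$, $\eps$ is the noise of $Y$, and $\bS$ is a set of
observable variables other than $X$ and $Y$. We abbreviate
\[
\sigma(H)=\Var(H\mid X,\bS),\qquad \sigma(H,H')=\Cov(H,H'\mid X,\bS).
\]
A function of $(X,\bS)$ is called \emph{free} if it is almost surely equal to a
function of $\bS$ alone.

\begin{stmt}{Definition 1}{The two CAN forms \citep{CPS19}}
The equation of $Y$ is cv-CAN if $\sigma(Y)$ is free. It is nrr-CAN if
$Y-g(X,\bS)\perp X\mid\bS$ for some measurable $g$.
\end{stmt}

With $\bV$ denoting observable parents other than $X$ and $\bU$ hidden parents,
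Eq.\,4 of \citet{CPS19} reads
\begin{equation}
\label{e1}
Y=f_{1,1}(X,\bV_{1,1},\bU_{1,1})
+\underbrace{f_{1,2}(\bV_{1,2},\bU_{1,2})}_{Y_{1,2}}
+\underbrace{f_2(\bV_2,\bU_2,\eps)}_{Y_2}
+\sum_{j=1}^m a_j(\tV_j)L_j+f_\eps(\eps).
\end{equation}
The lists of arguments may overlap. We have merged their four linear sums into
one. Thus $L_j$ runs through their lists $\bV_{1,3}$, $\bV_3$, $\bU_{1,4}$ and
$\bU_3$, and the coefficient $a_j$ is a constant when $\tV_j$ is empty. Each
summand and each $L_j$ is taken to have a finite second moment given $(X,\bS)$,
so that the variances below exist. Put $\tV=\bigcup_j\tV_j$ and
$\bT=(Y_{1,2},Y_2,L_1,\dots,L_m)$.

\citet{CPS19} work under faithfulness. They suppose that $X$ is adjacent to the
other potential causes of $Y$, which include its other observable parents. Their
Theorem 1 asserts that Eq.\,\ref{e1} is then cv-CAN if and only if
\begin{itemize}
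\item[(A)] $\bU_{1,1}=\emptyset$ and
$\bV_{1,1}\cup\bV_{1,2}\cup\bV_2\cup\tV\subseteq\bS$;
\item[(B)] $U\perp X\mid\bS$ for every $U\in\bU_{1,2}\cup\bU_2$;
\item[(C)] every entry of the matrix $\Cov(\bT\mid X,\bS)$ is free.
\end{itemize}
This is only a regrouping of their list. (A) is their condition i) with the
inclusions required of the nonlinear arguments, and (B) is their condition ii).
Their conditions iii)--vi) are blocks of the matrix in (C). They allow each
observable $L_j$ to belong to $\bS$ instead of meeting covariance constraints.
That option is contained in (C), because the row of such an $L_j$ is zero.

The original argument goes through twelve groups of parents in turn. It takes for
granted that a nonlinear term converts any dependence on $X$ into a change of
variance, and that different contributions do not cancel. We know of no later
proof. The closest result is Theorem 1 of \citet{SB24}, which derives residual
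independence from additive separability and joint conditional independence of the
hidden parents. These authors note that their conditions are not necessary.

Several of our ingredients are borrowed. The decomposition used for sufficiency
is that of \citet{CPS19}. Confining cancellations to the zeros of a polynomial is
the standard argument that faithfulness is typical \citep{Spirtes00,Meek95}; see
\citet{BFM24} for nonparametric results. Measuring smallness along parallel lines
in a function space is the method of probes of \citet{HSY92}.

\section{Two properties of conditional variances}
\label{s3}

We begin with the fact that controls all cancellations at once.

\begin{stmt}{Proposition 1}{Cv-independence in a vector space}
Let $\cF$ be a vector space of random variables with finite conditional second
moments. Either $\sigma(H,H')$ is free for all $H,H'\in\cF$, or there is an
$H\in\cF$ such that, for every $Y\in\cF$, $\sigma(Y+tH)$ is free for at most two
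real numbers $t$.
\end{stmt}

\noindent Proof of Proposition 1: If all variances are free, so is
$4\sigma(H,H')=\sigma(H+H')-\sigma(H-H')$. Otherwise take $H$ with $\sigma(H)$
not free. It is the coefficient of $t^2$ in the quadratic $\sigma(Y+tH)$, hence a
linear combination, with nonrandom weights, of the values at any three distinct
points. These values cannot all be free. $\Box$

\medskip
The second fact converts information on covariances into independence.

\begin{stmt}{Proposition 2}{From covariances to conditional independence}
Suppose that the law of $W$ given $(X,\bS)$ almost surely has at least three
support points. If $\sigma(1_{W\in I},1_{W\in J})$ is free for all Borel sets
$I,J$, then $W\perp X\mid\bS$.
\end{stmt}

\noindent Proof of Proposition 2: Let $p(I)=P(W\in I\mid X,\bS)$. For disjoint
$I,J$, the product $p(I)p(J)=-\sigma(1_{W\in I},1_{W\in J})$ is free. Cut the
line at two rationals into intervals $I_1,I_2,I_3$, and put $p_i=p(I_i)$. The
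event that $p_1p_2$, $p_1p_3$ and $p_2p_3$ are all positive is determined by
$\bS$. On it, for $\{i,j,k\}=\{1,2,3\}$ and any Borel set $J$,
\[
p(J\cap I_i)^2=\frac{[\,p(J\cap I_i)\,p_j\,]\,[\,p(J\cap I_i)\,p_k\,]}{[\,p_jp_k\,]},
\]
and each bracket is free. So $p(J)=\sum_i p(J\cap I_i)$ is a function of $\bS$ on
this event. By the support hypothesis, these countably many events cover a set of
probability one. Hence $p(J)$ is free. $\Box$

\medskip
The displayed ratio is the classical way of recovering a factor loading from
three covariances \citep{AR56}. The broader question of when a law-invariant
functional determines the underlying probability is studied by
\citet{Liebrich24}.

\section{Conditionally-additive-noise equations}
\label{s4}

We now isolate what is needed from the causal structure.

\begin{stmt}{Assumption 1}{The conditioning set}
(a) $\bS$ contains no descendant of $Y$. (b) $X$ is not almost surely a function
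of $\bS$. (c) No observable parent of $Y$ outside $\bS\cup\{X\}$ is independent
of $X$ given $\bS$. (d) Hidden parents of $Y$ that are separately independent of
$X$ given $\bS$ are jointly so.
\end{stmt}

Only (a) is an addition to the original setting, since faithfulness and adjacency
imply the rest. If (b) failed, we would have $X\perp Y\mid\bS$ despite the edge
$X\to Y$. For (c), adjacency provides a path that no observable set can block.
For (d), a set is d-separated from $X$ as soon as each of its members is.

Fix the argument lists in Eq.\,\ref{e1}, and let $\cF$ be the vector space of all
choices of the measurable functions $f_{1,1},f_{1,2},f_2,a_j,f_\eps$ that meet
the moment requirement. A function is allowed to vanish or to ignore some of its
arguments. We use the same letter for a member of $\cF$ and for the variable it
generates. By (a), the joint law of $\bS$, the parents and $\eps$ is the same for
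all members, and $\eps$ is independent of $\bS$ and the parents taken together.

\begin{stmt}{Definition 2}{Stable equations and thin sets}
An equation $Y\in\cF$ is \emph{stably} cv-CAN if, for each $H\in\cF$, the
equation $Y+tH$ is cv-CAN for all sufficiently small $|t|$. A subset of $\cF$ is
\emph{thin} if there is an $H\in\cF$ such that, for every $Y\in\cF$, it contains
$Y+tH$ for at most two values of $t$.
\end{stmt}

In particular, from any starting equation, a perturbation $tH$ with $t$ drawn
from any density avoids a given thin set with probability one.

For necessity, the unconditioned parents must have room to vary. Write
\[
\bW_{1,1}=(\bV_{1,1}\cup\bU_{1,1})\setminus\bS,\quad
\bW_2=(\bV_2\cup\bU_2)\setminus\bS,\quad
\bW_{1,2}=(\bV_{1,2}\cup\bU_{1,2})\setminus(\bS\cup\bW_2).
\]

\begin{stmt}{Assumption 2}{Nondegeneracy}
(a) The noise $\eps$ is not constant. Given $(X,\bS)$, almost surely, each
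variable in $\bW_{1,1}$ has at least two support points, and each variable in
$\bW_{1,2}$ at least three. (b) $\tV\subseteq\bV_{1,2}\cup\bV_2$.
\end{stmt}

Part (a) is automatic when the variables and $\eps$ concerned have a joint
density. Part (b) is the usual convention that a model with an interaction also
admits the main effect \citep{Nelder77}. It excludes no equation, because adding
$\tV$ to the arguments of $f_{1,2}$ changes neither $Y$ nor (A)--(C). It only
enlarges the space $\cF$ of perturbations. In the same way, and at the same
price, the three-point requirement can be avoided by adding a variable to the
arguments of $f_2$.

\subsection{Characterization with cv-independence}

\begin{stmt}{Theorem 1}{Conditions for the cv-CAN form}
Let Assumption 1 hold.
\begin{enumerate}
\item Every equation satisfying (A)--(C) is cv-CAN.
\item Let Assumption 2 hold as well. Then every stably cv-CAN equation satisfies
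(A)--(C). Moreover, outside a thin subset of $\cF$, an equation is cv-CAN if and
only if it satisfies (A)--(C).
\end{enumerate}
\end{stmt}

\noindent The proof is given in the Appendix.

\medskip
It follows that all members of $\cF$ are cv-CAN if and only if all satisfy
(A)--(C). The original equivalence is therefore correct, under our assumptions,
as a statement about the form of an equation and not about one choice of
functions.

The reason for each condition can be seen directly. Under (A), $Y$ is
conditionally an affine function of $\bT$ and $f_\eps(\eps)$, with slopes that
depend only on $\bS$. This accounts for (C). An unconditioned argument of
$f_{1,1}$ can be multiplied by a function of $X$, which rescales its variance. An
unconditioned argument of $f_{1,2}$ or $f_2$ can be passed through any indicator
function, which exposes its whole conditional law. This accounts for (A) and (B).

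\subsection{Characterization with nrr-independence}

Let $\rho(H)=H-\E[H\mid X,\bS]$. Theorem 2 of \citet{CPS19} keeps (A) and (B),
and replaces (C) by the requirement that $\rho(L_j)\perp X\mid\bS$ for each $j$
separately. This is insufficient even under faithfulness and Assumption 1
(Example 4). The independence has to be joint.

\begin{stmt}{Theorem 2}{Conditions for the nrr-CAN form}
Under Assumptions 1 and 2, all members of $\cF$ are nrr-CAN if and only if (A)
holds and
\begin{equation}
\label{e2}
\mathbf{R}=\bigl(\bU_{1,2},\bU_2,\rho(L_1),\dots,\rho(L_m)\bigr)\perp X\mid\bS.
\end{equation}
Sufficiency requires only Assumption 1(a).
\end{stmt}

\noindent The proof, which reduces necessity to Theorem 1, is also in the
Appendix.

\section{Examples}
\label{s5}

The following systems show why the statements had to be corrected. They play no
part in the proofs. In each, $X$, $N$ and $\eps$ are independent. Examples 1, 2
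and 4 satisfy the original adjacency hypothesis and are faithful, as verified in
the Appendix.

\begin{stmt}{Example 1}{The conditions are not necessary for every equation}
Let $X$ be uniform on $(1,2)$, let $N$ and $\eps$ be standard normal, and set
\[
U=1+N/X,\qquad Y=XU+\eps,\qquad \bS=\emptyset,
\]
with $U$ hidden. Since $U$ interacts with $X$, it belongs to $\bU_{1,1}$, and (A)
fails. Yet $Y=X+N+\eps$, so the equation is both cv-CAN and nrr-CAN. Assumptions
1 and 2 hold. As Theorem 1 predicts, the cv-independence is unstable:
$\sigma(Y+tU)=(1+t/X)^2+1$ is free only for $t=0$.
\end{stmt}

\begin{stmt}{Example 2}{The conditions are not sufficient with descendants}
Let $X$, $N$ and $\eps$ be uniform on $(0,1)$, and set
\[
Y=X+\eps,\qquad Z=Y+N,\qquad \bS=\{Z\}.
\]
The only parent of $Y$ is $X$, so (A)--(C) hold trivially. Given $(X,Z)$, the
noise $\eps$ is uniform on an interval of length $1-|Z-X-1|$. Hence
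$\sigma(Y)=(1-|Z-X-1|)^2/12$, which is not free.
\end{stmt}

\begin{stmt}{Example 3}{Nondegeneracy cannot be omitted}
In each of the following cases $\bS=\emptyset$, Assumption 1 holds, and every
equation of the indicated form is cv-CAN, although (A) or (B) fails.
\begin{enumerate}
\item Let $U$ be a hidden copy of a nonconstant $X$, and
$Y=f_{1,1}(X,U)+f_\eps(\eps)$. Then $\sigma(Y)=\Var f_\eps(\eps)$.
\item Let $X$ be a fair bit, $U$ a hidden copy flipped with probability $1/4$,
and $Y=f_{1,1}(X)+f_{1,2}(U)+f_\eps(\eps)$. Then
$\sigma(Y)=\frac{3}{16}(f_{1,2}(1)-f_{1,2}(0))^2+\Var f_\eps(\eps)$. The same
happens with $U\in\bU_2$ if $\eps$ is constant.
\item Let $X$ be uniform on $(1,2)$, let $V$ be observable with conditional
density $q(v\mid x)=xv^{x-1}$ on $(0,1)$, and let $U=N/\sqrt{q(V\mid X)}$ be
hidden, where $N$ is standard normal and independent of $(X,V)$. For
$Y=f_{1,1}(X)+a(V)U+f_\eps(\eps)$, which violates Assumption 2(b),
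$\sigma(Y)=\int_0^1a(v)^2\,dv+\Var f_\eps(\eps)$.
\end{enumerate}
\end{stmt}

\begin{stmt}{Example 4}{Separate residual independencies are not sufficient}
Let $X$ be uniform on $(2/3,3/4)$. Given $X$, let the hidden pair $(U_1,U_2)$ be
normal with means $X$, variances $1$ and correlation $X$. With $\eps$ standard
normal, set
\[
Y=X+U_1+U_2+\eps,\qquad \bS=\emptyset.
\]
The graph is complete, in the order $X,U_1,U_2,Y$. Each residual $U_i-X$ is
independent of $X$. However, $\sigma(Y)=3+2X$, so neither CAN form holds.
\end{stmt}

\section{Conclusions}

The conditions of \citet{CPS19} do characterize cv-independence once descendants,
degenerate parents and unstable cancellations are set aside, and the proof needs
little beyond the bilinearity of covariance. For nrr-independence, separate
constraints on the residuals must also be replaced by a joint one. We have not
characterized the exceptional equations, nor the CAN forms that arise from
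conditioning on descendants of $Y$. The inference criteria in Propositions 4 and
5 of \citet{CPS19} are derived from separate faithfulness assumptions, and their
proofs do not use the two theorems corrected here.

\section*{Appendix}

\subsection*{Proof of Theorem 1}

\noindent\emph{Sufficiency.} By (A), the term $f_{1,1}$ is a function of
$(X,\bS)$, and the vector $\mathbf{w}=(1,1,a_1(\tV_1),\dots,a_m(\tV_m))$ is a
function of $\bS$. We have $Y=f_{1,1}+\mathbf{w}^\top\bT+f_\eps(\eps)$. Given
$(X,\bS)$, the noise is independent of every entry of $\bT$ except possibly
$Y_2$. Therefore
\[
\sigma(Y)=\mathbf{w}^\top\Cov(\bT\mid X,\bS)\,\mathbf{w}
+2\sigma\bigl(Y_2,f_\eps(\eps)\bigr)+\sigma\bigl(f_\eps(\eps)\bigr).
\]
The first term is free by (C). The other two involve only functions of
$(\bS,\bU_2,\eps)$. They are free because $(\bU_2,\eps)\perp X\mid\bS$, by (B)
and Assumption 1(a,d).

\medskip
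\noindent\emph{Necessity.} Apply Proposition 1 to $\cF$. In its second
alternative, the cv-CAN equations form a thin set and none of them is stable.
By sufficiency, no equation outside that set satisfies (A)--(C), so part 2 holds.

In the first alternative, $\sigma(H,H')$ is free for all $H,H'\in\cF$, and it is
enough to show that every equation satisfies (A)--(C). Each entry of $\bT$ is
itself a member of $\cF$, which gives (C). For the rest, fix an increasing
bijection $\psi:\mathbb{R}\to(0,1)$ and use one test for each nonlinear term.
\begin{itemize}
\item Let $W\in\bW_{1,1}$. Both $\psi(W)$ and $\psi(X)\psi(W)$ lie in $\cF$.
Their conditional variances are free and positive, with ratio $\psi(X)^2$. So $X$
is a function of $\bS$, contrary to Assumption 1(b). Thus $\bW_{1,1}=\emptyset$.
\item Let $W\in\bW_2$, and let $\eta$ be $\psi(\eps)$ standardized to mean $0$
and variance $1$. For every Borel set $I$, the variable $1_{W\in I}\,\eta$ lies
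in $\cF$ and has conditional variance $P(W\in I\mid X,\bS)$. Thus
$W\perp X\mid\bS$.
\item Let $W\in\bW_{1,2}$. Every $1_{W\in I}$ lies in $\cF$, so
$W\perp X\mid\bS$ by Proposition 2.
\end{itemize}
Since $\bS$ contains no hidden variable, the first item gives
$\bU_{1,1}=\emptyset$ and $\bV_{1,1}\subseteq\bS$. The last two give (B). By
Assumption 1(c), they also show that $\bW_2\cup\bW_{1,2}$ has no observable
member. Hence $\tV\subseteq\bV_{1,2}\cup\bV_2\subseteq\bS$, which completes (A).
$\Box$

\subsection*{Proof of Theorem 2}

Suppose that (A) and Eq.\,\ref{e2} hold. Then $(\mathbf{R},\eps)\perp X\mid\bS$.
The variable $g=f_{1,1}+\sum_ja_j(\tV_j)\E[L_j\mid X,\bS]$ is a function of
$(X,\bS)$, and $Y-g$ is a function of $(\bS,\mathbf{R},\eps)$. So $Y$ is nrr-CAN.

Conversely, suppose that every $H\in\cF$ is nrr-CAN. Then every $H$ is cv-CAN,
hence stably so, and Theorem 1 gives (A) and (B). If $H-g(X,\bS)\perp X\mid\bS$,
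the conditional mean of this difference is free, and subtracting it gives
$\rho(H)\perp X\mid\bS$. We now use the device of \citet{CW36}. Let $\mathbf{Q}$
list the $L_j$ and the $\psi(U)$ for $U\in\bU_{1,2}\cup\bU_2$. For each real
vector $\mathbf{t}$ we have $\mathbf{t}^\top\mathbf{Q}\in\cF$, so almost surely
\[
\E\bigl[e^{i\mathbf{t}^\top\rho(\mathbf{Q})}\mid X,\bS\bigr]
=\E\bigl[e^{i\mathbf{t}^\top\rho(\mathbf{Q})}\mid\bS\bigr].
\]
Outside one null set this holds for all rational $\mathbf{t}$, and by continuity
for all $\mathbf{t}$. Characteristic functions determine laws, so
$\rho(\mathbf{Q})\perp X\mid\bS$. By (B),
$\psi(U)=\rho(\psi(U))+\E[\psi(U)\mid\bS]$. Hence $\mathbf{R}$ is a function of
$(\rho(\mathbf{Q}),\bS)$, and Eq.\,\ref{e2} follows. $\Box$

\subsection*{Faithfulness of the examples}

It suffices to exhibit a dependence for each pair of variables and each
conditioning set that does not d-separate them.

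\medskip
\noindent\emph{Example 1.} The graph is complete. The three marginal dependencies
follow from $\Var(U\mid X)=X^{-2}$, $\E[Y\mid X]=X$ and $\Cov(U,Y)=\E[1/X]>0$.
Two conditional ones follow from $\Cov(U,Y\mid X)=1/X$ and $\E[Y\mid X,U]=XU$.
Finally, the joint density is proportional to
$x\exp\{-x^2(u-1)^2/2-(y-xu)^2/2\}$ on $(1,2)\times\mathbb{R}^2$. The mixed
derivative of its logarithm in $x$ and $u$ is $y+2x-4xu$, which does not vanish
identically for any $y$. So $X$ and $U$ are dependent given $Y$.

\medskip
\noindent\emph{Example 2.} The graph is $X\to Y\to Z$. The three marginal
covariances and $\Cov(Y,Z\mid X)$ are positive. The formula for $\sigma(Y)$ shows
that $X$ and $Y$ are dependent given $Z$.

\medskip
\noindent\emph{Example 4.} The joint density is positive on
$(2/3,3/4)\times\mathbb{R}^3$ and symmetric in $U_1,U_2$. Pairs that contain $X$
are dependent under every conditioning, because each of the following is strictly
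monotone in $X$:
\begin{gather*}
\E[U_1\mid X]=X,\qquad \E[Y\mid X]=3X,\qquad \E[Y\mid X,U_1,U_2]=X+U_1+U_2,\\
\Var(U_1\mid X,U_2)=1-X^2,\qquad \Var(Y\mid X,U_1)=2-X^2,\\
\Var(U_1\mid X,Y)=\frac{2-X^2}{3+2X},\qquad
\Var(U_1\mid X,U_2,Y)=\frac{1-X^2}{2-X^2}.
\end{gather*}
For the remaining pairs, the covariances
\begin{gather*}
\Cov(U_1,U_2\mid X)=X,\qquad \Cov(U_1,U_2\mid X,Y)=\frac{X^2+X-1}{3+2X},\\
\Cov(U_1,Y\mid X)=1+X,\qquad \Cov(U_1,Y\mid X,U_2)=1-X^2
\end{gather*}
are positive. They stay positive when $X$ is removed from the conditioning. By
the law of total covariance and symmetry, the first two gain a variance, and the
third gains $3\Var X$. The fourth becomes $\Var(U_1\mid U_2)+\Cov(U_1,X\mid U_2)$.
This is positive by the Cauchy--Schwarz inequality, since
$\Var(U_1\mid U_2)\ge 7/16>\Var(X\mid U_2)$.

\end{document}
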